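# A Sharp Sample Size Threshold for the Mean Integrated Squared Error of Multivariate Kernel Density Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract**

A lower bound for MISE is obtained which holds for every sample size, every square integrable density in $R^d$ and every square integrable kernel, of any sign and order. Together with a matching upper bound, it shows that the smallest sample size at which some kernel estimates some density with a fixed relative MISE $\varepsilon\in(0,1)$ is $(e/2)^d\exp(O(d^{1/3}))$. Below this window, as $d\to\infty$, even the best symmetric kernel chosen after seeing the data has relative error tending to $1/2$. For elliptically symmetric densities, the limit of the smallest error inside the window is expressed through the Airy function. For kernels that are probability densities, and $\varepsilon\le1/2$, the smallest sample size is found up to an absolute constant factor.

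**Key words:** Density estimation, multivariate kernel estimator, mean integrated squared error, curse of dimensionality, inequalities for characteristic functions

## 1. Introduction

The asymptotic formula for the mean integrated squared error (MISE) of a kernel estimator can be misleading at realistic sample sizes. For this reason Ushakov and Ushakov (2009) used characteristic functions to bound the multivariate MISE from above for finite $n$; see also Hjort and Ushakov (2026). Such bounds tell how many observations suffice. Here we ask how many are necessary, even when the density, the kernel and the bandwidth matrix are all as favourable as possible.

Following Epanechnikov (1969), we divide MISE by $\int f^2$. The ratio is affine invariant and equals 1 for the estimator that is identically zero.

The usual evidence for the curse of dimensionality does not answer this question. The sample sizes of Epanechnikov (1969) and Scott and Wand (1991) concern particular densities and kernels. Minimax bounds, including those of McDonald (2017) for growing dimension, concern the hardest density in a class. Devroye and Penrod (1984) and Devroye (1988) give $L_1$ lower bounds at individual densities, but as $n\to\infty$ in a fixed dimension. Biroli and Mézard (2024) let $n$ grow exponentially in $d$, for a family of positive kernels and under concentration assumptions on the density. These results leave open whether a well structured density, with a suitable kernel of high order, can escape the curse.

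We prove that no square integrable density escapes it, and that the exact base of the exponential growth is $e/2=1.359\ldots$ (Theorems 1 and 2). For relative errors below $1/2$, no data-driven choice of a symmetric kernel or of its bandwidth matrix lowers this threshold (Theorem 3). More precise results are obtained for elliptically symmetric densities (Theorem 4) and for nonnegative kernels (Theorem 5).

The closest earlier result is the formula of Watson and Leadbetter (1963) for the best kernel at a given density. We optimize it over the density. The lower bound rests on the sharp Hausdorff–Young inequality of Beckner (1975), and $e/2$ is the constant of his entropic uncertainty principle. The density that attains the threshold is the extremal function found by Carlen and Loss (1993) for Nash's inequality.

## 2. Main result

Let $X_1,\dots,X_n$ be independent random vectors in $R^d$ with density $f$, and let

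$$f_n(x)=\frac1n\sum_{i=1}^nK_H(x-X_i),\qquad K_H(x)=|H|^{-1/2}K(H^{-1/2}x).$$

We use two conditions.

(i) The density $f$ is square integrable.

(ii) The kernel $K$ is real and square integrable.

Since $K_H$ satisfies (ii) whenever $K$ does, we absorb $H$ into $K$. Smooth compactly supported kernels with integral one are dense in $L_2$, so requiring these properties would not change the infimum of MISE.

Write $R(u)=\int u^2$ and $R=R(f)$, and let $\|\cdot\|$ be the $L_2$ norm. Let $\varphi(t)=\int e^{it^Tx}f(x)dx$, let $\psi$ be the same transform of $K$, and let $\varphi_n$ be the empirical characteristic function. Denote by $B_a$ the centred ball of radius $a$, and by $\omega$ the volume of $B_1$. Define $\xi=\xi(n,d)$ by

$$n=(e/2)^d\exp\big(\xi(2d)^{1/3}\big).\tag{1}$$

**Theorem 1.** *Under conditions* (i) *and* (ii), *for all $n$, $d$ and $0\le s\le2$,*

$$\frac{\mathrm{MISE}(f_n)}{R}\ge1-n^{s/2}\left(\frac{(2+s)^s}{(1+s)^{1+s}}\right)^{d/2}.\tag{2}$$

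*In particular, if $\xi\le0$, then*

$$\frac{\mathrm{MISE}(f_n)}{R}\ge1-\exp\Big(-\frac43|\xi|^{3/2}\Big).\tag{3}$$

**Proof.** The variable $\varphi_n(t)$ has mean $\varphi(t)$ and variance $(1-|\varphi(t)|^2)/n$. By Parseval's identity,

$$\mathrm{MISE}(f_n)=\frac1{(2\pi)^d}\int\Big(|1-\psi|^2|\varphi|^2+\frac1n|\psi|^2(1-|\varphi|^2)\Big)dt.\tag{4}$$

The integrand is minimized by the Watson–Leadbetter choice $\psi=n|\varphi|^2/(1+(n-1)|\varphi|^2)$, which is real, even and square integrable. Let $T$ be a random vector with density $(2\pi)^{-d}|\varphi|^2/R$, and put $W=|\varphi(T)|^2$. Then $\min_K\mathrm{MISE}(f_n)/R=1-G_n(f)$, where

$$G_n(f)=\mathrm E\frac{nW}{1+(n-1)W},\qquad \mathrm E\frac{nW}{1+nW}\le G_n(f)\le\mathrm E\min(1,nW).\tag{5}$$

Let $q=2+s$ and $p=q/(q-1)$. Beckner's inequality states that

$$\frac1{(2\pi)^d}\int|\varphi|^qdt\le\big(p^{1/p}q^{-1/q}\big)^{dq/2}\|f\|_p^q.$$

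Hölder's inequality gives $\|f\|_p^q\le\|f\|_1^s\|f\|^2=R$. Hence

$$\mathrm EW^{s/2}\le e^{dg(s)/2},\qquad g(s)=s\log(2+s)-(1+s)\log(1+s).\tag{6}$$

Since $\min(1,nW)\le(nW)^{s/2}$, this proves (2).

Next, $g(0)=0$, $g'(0)=-\log(e/2)$, and

$$g''(s)=\frac{s}{(1+s)(2+s)^2}\le\frac s4.$$

Thus $g(s)\le-s\log(e/2)+s^3/24$, and

$$\mathrm E\min(1,nW)\le\exp\Big(\frac s2\xi(2d)^{1/3}+\frac{ds^3}{48}\Big).$$

For $\xi\le0$ take $s=4|\xi|^{1/2}(2d)^{-1/3}$. This is allowed, because $n\ge1$ implies $s^2\le8\log(e/2)<4$. We get

$$\mathrm E\min(1,nW)\le\exp\Big(-\frac43|\xi|^{3/2}\Big),\tag{7}$$

and (3) follows. ∎

We now describe a density that attains the threshold. Put $\nu=d/2$, and let $j$ be the first positive zero of the Bessel function $J_\nu$. Qu and Wong (1999) proved that

$$0<j-\nu-a_0(\nu/2)^{1/3}<\frac3{20}a_0^2(2/\nu)^{1/3},\tag{8}$$

where $-a_0=-2.3381\ldots$ is the first zero of the Airy function $\mathrm{Ai}$. In particular, $j\ge\nu+1$. Also $j\ge\pi$, since $j$ increases with $\nu$.

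The function $u(r)=r^{1-\nu}J_{\nu-1}(jr)$ decreases on $[0,1]$ and has $u'(1)=0$. As a radial function it satisfies $\Delta u=-j^2u$. Therefore its integral over $B_1$ vanishes, and $u(1)<0$. It follows that

$$f_*(x)=\frac1\omega\Big(1-\frac{u(|x|)}{u(1)}\Big)1_{B_1}(x)$$

is a continuously differentiable density. For $d=1$ it is $(1+\cos\pi x)/2$ on $[-1,1]$. Using the integral $\int_0^1rJ_{\nu-1}^2(jr)dr=J_{\nu-1}^2(j)/2$, we have

$$R(f_*)=\frac{d+2}{2\omega},\qquad \Delta f_*+j^2f_*=\frac{j^2}{\omega}1_{B_1}.\tag{9}$$

**Theorem 2.** *Let $f=f_*$ and $\zeta>0$. Let $\psi$ be the indicator of $B_b$, where $b=j\exp(\zeta(2d)^{1/3}/d)$. Then, for all $n$ and $d$,*

$$\frac{\mathrm{MISE}(f_n)}{R}\le\frac2{3\pi}\zeta^{-3/2}+3\exp\big(-(\xi-\zeta-2.34)(2d)^{1/3}\big).$$

**Proof.** By (4), the left side is at most $\mathrm P(|T|>b)+R(K)/(nR)$.

The uniform distribution on $B_1$ has characteristic function $\Lambda(|t|)$, where

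$$\Lambda(s)=\Gamma(\nu+1)(2/s)^\nu J_\nu(s).$$

By (9), $\varphi(t)=\Lambda(|t|)/(1-|t|^2/j^2)$. Since $\omega=\pi^\nu/\Gamma(\nu+1)$, the density of $|T|$ is

$$\frac{2d}{d+2}\cdot\frac{J_\nu^2(s)}{s(s^2/j^2-1)^2}.$$

For $s>\nu\ge1/2$ one has $J_\nu^2(s)\le(2/\pi)(s^2-\nu^2)^{-1/2}$ (Watson, 1944, §13.74). Substitute $w=s^2/j^2-1$. Then $s^2-\nu^2\ge j^2w$, and $s>b$ implies $w>w_0=2\zeta(2d)^{1/3}/d$. Hence

$$\mathrm P(|T|>b)\le\frac2{\pi j}\int_{w_0}^\infty w^{-5/2}dw=\frac{d}{3\pi j}\zeta^{-3/2}\le\frac2{3\pi}\zeta^{-3/2}.$$

Stirling's bound $\Gamma(\nu+1)^2\ge\pi d(\nu/e)^d$ gives

$$\frac{R(K)}{nR}=\frac{2(b/2)^d}{(d+2)\Gamma(\nu+1)^2n}\le\frac2{3\pi}\Big(\frac j\nu\Big)^d\exp\big((\zeta-\xi)(2d)^{1/3}\big).$$

By (8), $d\log(j/\nu)\le2(j-\nu)\le2.34(2d)^{1/3}+2.61$. Finally, $2e^{2.61}/(3\pi)<3$. ∎

Let $N_d(\varepsilon)$ be the least $n$ for which $\mathrm{MISE}(f_n)\le\varepsilon R(f)$ holds for some $f$ and $K$ satisfying (i) and (ii). Theorem 1, and Theorem 2 with $\zeta=\xi/2$, give the following.

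**Corollary.** *For each $0<\varepsilon<1$ there is a constant $C(\varepsilon)$ such that, for all $d$,*

$$\big|\log N_d(\varepsilon)-d\log(e/2)\big|\le C(\varepsilon)d^{1/3}.$$

In practice the bandwidth matrix, and sometimes the kernel, depend on the data. The next theorem covers all such rules at once, provided the kernel is symmetric. Put

$$I_n=\inf_K\int(f_n-f)^2dx,$$

where the infimum is taken for each realized sample, over all kernels satisfying (ii) and $K(x)=K(-x)$.

**Theorem 3.** *Let $d\to\infty$, and let $n=n_d\ge1$ be such that $\xi\to-\infty$. Then, for any densities $f=f^{(d)}$ satisfying* (i), *$I_n/R\to1/2$ in mean square.*

**Proof.** For each sample, $\varphi_n$ is analytic and therefore nonzero almost everywhere. Put $U(t)=\cos\big(2\arg\varphi_n(t)-2\arg\varphi(t)\big)$, with $U=0$ where an argument is undefined.

A symmetric kernel has real $\psi$. The minimum of $|\psi\varphi_n-\varphi|^2$ over real $\psi$ is $|\varphi|^2(1-U)/2$, and the minimizer is even in $t$. Restricting it to the sets $\{|t|\le k,\ |\psi|\le k\}$ gives admissible kernels. Letting $k\to\infty$, we obtain

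$$I_n/R=\tfrac12-\tfrac12\mathrm E\big(U(T)\mid X_1,\dots,X_n\big),$$

where $T$ is independent of the sample. It remains to prove that $\mathrm EU(T)U(T')\to0$ for an independent copy $T'$ of $T$.

Define

$$M(t,t')=n|\varphi(t)|^2+n|\varphi(t')|^2+\sum_{(k,l)\in Z^2\setminus\{0\}}2^{-|k|-|l|}|\varphi(kt+lt')|^2.$$

For an integer $k\ne0$ and any $t'$, the Cauchy–Schwarz inequality and (6) with $s=2$ give

$$\mathrm E|\varphi(kT+t')|^2\le\mathrm EW\le(16/27)^{d/2}.$$

Together with (7), this shows that $M(T,T')\to0$ in probability. Since $|U|\le1$, it suffices to show that $\mathrm EU(t)U(t')\to0$ along every deterministic sequence of $(d,n,f,t,t')$ with $M(t,t')\to0$.

Passing to subsequences, we may assume that $n$ is constant or tends to infinity. Put $Z_i=(e^{it^TX_i},e^{it'^TX_i})$.

If $n$ is constant, all nontrivial Fourier coefficients of the law of $Z_i$ tend to zero, so this law tends to the uniform law on the torus. Then $\sum Z_i$ converges in law to a pair of independent, rotation invariant complex variables with no atom at zero.

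If $n\to\infty$, then $\sqrt n\,\mathrm EZ_i\to0$, and the covariance matrix of $Z_i$ in $R^4$ tends to $\frac12I$. By Lindeberg's theorem, $n^{-1/2}\sum Z_i$ converges to a pair of independent circular normal variables.

In both cases $(\arg\varphi_n(t),\arg\varphi_n(t'))$ converges to the uniform law on the torus. The product $U(t)U(t')$ is a combination of four nontrivial characters of this pair, with bounded coefficients. Its expectation therefore tends to zero. ∎

Symmetry cannot simply be dropped here: without it, an oracle could take $\psi$ close to $\varphi/\varphi_n$.

## 3. Some special cases

We first look inside the window, under the following condition.

(iii) The density $f$ is elliptically symmetric, that is, an invertible affine image of a radial density.

For real $\eta$, define an operator on $L_2(0,\infty)$ and a number by

$$\mathcal A_\eta\alpha(y)=\int_0^\infty\mathrm{Ai}(y+y'-\eta)\alpha(y')dy',\qquad \lambda(\eta)=\sup_{\alpha\ge0,\ \|\alpha\|=1}\|\mathcal A_\eta\alpha\|^2.$$

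The square of $\mathcal A_\eta$ is, after a shift, the Airy kernel operator of Tracy and Widom (1994). The map $\eta\mapsto\mathcal A_\eta$ is continuous in the Hilbert–Schmidt norm, and $\lambda(\eta)>0$.

The proof below uses the concentration problem for two balls studied by Slepian (1964). Weinberger (2026) uses a similar Airy scaling for an uncertainty principle on the Boolean cube.

**Theorem 4.** *Let $d\to\infty$ and $\xi\to\xi_0\in(-\infty,\infty)$. Then the infimum of $\mathrm{MISE}(f_n)/R(f)$ over all $f$ and $K$ satisfying* (i)–(iii) *tends to $1-\lambda(\xi_0)$.*

**Proof.** The law of $W$ is affine invariant. So we must show that the supremum of $G_n(f)$ over radial $f$ tends to $\lambda(\xi_0)$.

Let $\mathcal F$ be the unitary Fourier transform, $\mu=\nu-1$, and $\delta=2^{-1/3}\mu^{-2/3}$. Identify a radial function $u$ with $(d\omega)^{1/2}r^\nu u(r)\in L_2(dr/r)$. This identification is an isometry, under which $\mathcal F$ has kernel $rsJ_\mu(rs)$.

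Suppose $ab=\mu e^{\delta\eta}$, and substitute $r=ae^{-\delta y}$, $s=be^{-\delta y'}$. The substitution preserves nonnegativity. On radial functions it turns $1_{B_b}\mathcal F1_{B_a}$ into the operator on $L_2(0,\infty)$ with kernel $k_d(y+y'-\eta)$, where

$$k_d(v)=\delta\mu e^{-\delta v}J_\mu(\mu e^{-\delta v}).$$

Uniformly for bounded $z$, we have $(\mu/2)^{1/3}J_\mu(\mu+z\mu^{1/3})\to\mathrm{Ai}(-2^{1/3}z)$ (Olver, 1974, Chapter 11). Hence $k_d\to\mathrm{Ai}$ locally uniformly.

The function $w(v)=J_\mu(\mu e^{-\delta v})$ vanishes at $+\infty$ and solves $w''=(2\delta)^{-1}(1-e^{-2\delta v})w$. For $v\ge1$ and $\delta\le1$ the coefficient exceeds $1/4$. The maximum principle then gives $|w(v)|\le|w(1)|e^{-(v-1)/2}$. By dominated convergence,

$$1_{B_b}\mathcal F1_{B_a}\to\mathcal A_{\eta_0}\quad\text{in Hilbert–Schmidt norm, if }\eta\to\eta_0.\tag{10}$$

Also, for bounded $\eta$, Stirling's formula gives

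$$\omega^2(ab/2\pi)^d=(e/2)^d\exp\big(\eta(2d)^{1/3}+O(\log d)\big).\tag{11}$$

*Upper bound for $G_n$.* Let $f$ be radial. Put $u=f/\sqrt R$, $S=\{f>R/d\}$ and $S'=\{n|\varphi|^2>1/d\}$. The volumes of $S$ and $S'$ are at most $d/R$ and $(2\pi)^ddnR$, respectively. Moreover,

$$\|u-1_Su\|^2\le1/d,\qquad G_n(f)\le1/d+\|1_{S'}\mathcal Fu\|^2.$$

Choose $a,b$ so that $\omega a^d=d^3/R$ and $\omega b^d=(2\pi)^dd^3nR$. The product $ab$ does not depend on $f$, and (11) shows that $\eta\to\xi_0$.

Regarding $S$ as a set of radii, we have

$$\int_{S\cap(a,\infty)}(r/a)^2\frac{dr}r\le\int_S(r/a)^d\frac{dr}r\le d^{-3}.$$

The same holds for $S'$ and $b$. Also $\int_0^a(r/a)^2dr/r=1/2$ and $|J_\mu|\le1$. Thus the kernel $rsJ_\mu(rs)$, restricted to the part of $S\times S'$ outside $[0,a]\times[0,b]$, has squared Hilbert–Schmidt norm at most $2(ab)^2d^{-3}=O(1/d)$. Consequently, by (10),

$$\|1_{S'}\mathcal Fu\|\le\|1_{B_b}\mathcal F(1_{S\cap B_a}u)\|+O(d^{-1/2})\le\lambda(\xi_0)^{1/2}+o(1),$$

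uniformly in $f$.

*Lower bound for $G_n$.* Fix $\eta<\xi_0$ and $\alpha\ge0$ with $\|\alpha\|=1$. Take $a=1$ and $b=\mu e^{\delta\eta}$. Let $f$ be the density on $B_1$ proportional to the radial function corresponding to $\alpha$. Then $R\ge1/\omega$ by the Cauchy–Schwarz inequality. By (10), $\mathrm P(|T|\le b)\to\|\mathcal A_\eta\alpha\|^2$. By (11),

$$\mathrm P(|T|\le b,\ nW<d)\le\frac dn\,\omega^2(b/2\pi)^d\to0.$$

Now (5) gives $\liminf G_n(f)\ge\|\mathcal A_\eta\alpha\|^2$. Take the supremum over $\alpha$ and let $\eta\uparrow\xi_0$. ∎

For $\xi_0<0$, Theorems 1 and 4 show that the smallest relative MISE over *all* densities has its limit points in

$$\Big[1-e^{-\frac43|\xi_0|^{3/2}},\ 1-\lambda(\xi_0)\Big]\subset(0,1).$$

So the order $d^{1/3}$ of the window is exact even without (iii).

We turn to conventional kernels, which include those considered by Ushakov and Ushakov (2009).

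(iv) The kernel $K$ is a probability density.

Define $N_d^+(\varepsilon)$ in the same way as $N_d(\varepsilon)$, with (iv) added. Put

$$L=-\log(1-\sqrt\varepsilon),\qquad Q(\ell)=\Big(\frac{j^2}{2d\ell}\Big)^{d/2}.$$

Below, $c$ and $C$, with or without indices, are positive absolute constants.

**Theorem 5.** *For all $d\ge1$ and $0<\varepsilon\le1/2$,*

$$cQ(L)/\varepsilon\le N_d^+(\varepsilon)\le CQ(L)/\varepsilon.$$

*The upper bound is attained with $f=f_*$ and a kernel uniform on a ball.*

**Proof.** We need two inequalities for $\Lambda$. With $y=s^2/(2d+4)$, they are

$$1-\Lambda(s)\ge(1-2/j)(1-e^{-y}),\qquad(1-\Lambda(s))^2\le(1-e^{-y})^2+Cy^2/d.\tag{12}$$

If $j_k$ are the positive zeros of $J_\nu$, then $\Lambda(s)=\prod(1-s^2/j_k^2)$ and $\sum j_k^{-2}=1/(2d+4)$. For $s\le j$ this gives

$$0\le e^{-y}-\Lambda(s)\le\tfrac12\sum s^4/j_k^4\le4y^2/(d+2),$$

and (12) follows. For $s>j$ we have $y>(d+2)/8$, so the second inequality follows from $|\Lambda|\le1$. The equation $\Lambda''+(d+1)\Lambda'/s+\Lambda=0$ shows that $\Lambda^2+\Lambda'^2$ decreases. Hence $|\Lambda(s)|\le|\Lambda'(j)|\le2/j$ for $s>j$, which gives the first.

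*Lower bound.* Put $\rho=R(K)/R$ and $D=1-R^{-1}\int f\,(K*f)$. We claim that

$$D\ge\kappa F(z),\tag{13}$$

where

$$\kappa=\Big(1-\frac2j\Big)\frac d{d+4},\qquad F(z)=1-(1+z)^{-d/2},\qquad z=\frac{j^2}{(d+2)^2}\Big(\frac2{(d+2)\rho}\Big)^{2/d}.$$

Replacing $f$ and $K$ by their symmetric decreasing rearrangements preserves $R$ and $\rho$. By Riesz's inequality (Lieb and Loss, 2001, Theorem 3.7), it does not increase $D$. So, in proving (13), assume both are radial and decreasing.

Carlen and Loss (1993) proved that every density $u\in H^1(R^d)$ satisfies

$$\|\nabla u\|^2\ge\beta R(u)^{1+2/d},\qquad\beta=\frac{dj^2}{d+2}\Big(\frac{2\omega}{d+2}\Big)^{2/d}.$$

As in Nash (1958), apply this along the heat flow. The function $q(\tau)=R\,\mathrm Ee^{-\tau|T|^2/2}$ is the squared norm of $f*N(0,\tau I/2)$, so $q'\le-\frac12\beta q^{1+2/d}$. Integration gives $1-q(\tau)/R\ge F(\beta\tau R^{2/d}/d)$. By (12), for a ball of radius $r$ and volume $v$,

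$$1-\mathrm E\Lambda(r|T|)\ge(1-2/j)\,F\big(z\,(vR(K))^{2/d}\big).$$

The kernel $K$ is a mixture of uniform densities on centred balls with a random volume $V$. By the Cauchy–Schwarz inequality, $\mathrm P(V\le v)^2\le vR(K)$. Thus $VR(K)$ is stochastically larger than $\theta^2$, with $\theta$ uniform on $[0,1]$. Since $F$ is increasing and concave with $F(0)=0$,

$$D\ge(1-2/j)\,\mathrm EF(z\theta^{4/d})\ge(1-2/j)F(z)\,\mathrm E\theta^{4/d}.$$

This is (13).

Return to arbitrary $f$ and $K$, and suppose $\mathrm{MISE}(f_n)\le\varepsilon R$. The integrated squared bias is at least $D^2R$, and $\|K*f\|^2\le R$. Therefore

$$D\le\sqrt\varepsilon,\qquad D^2+(\rho-1)/n\le\varepsilon.\tag{14}$$

Put $\ell=-\log(1-D)\le L$, and note that $1/\kappa\le1+C/d$. If $\sqrt\varepsilon\le0.9\kappa$, then (13) gives

$$\tfrac d2\log(1+z)\le-\log(1-D/\kappa)\le(1+C/d)\ell.$$

Hence $z\le(1+C/d)2\ell/d$, and so $\rho\ge c_1Q(\ell)/d$.

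We have $\inf_d\kappa>0$, $\kappa\to1$ as $d\to\infty$, and $Q(L)\ge(d/(8L))^{d/2}$. So if $\sqrt\varepsilon>0.9\kappa$ or $c_1Q(L)<2d$, then $d$ and $1/\varepsilon$ are bounded by absolute constants. In those cases the lower bound follows from $n\ge1$.

Otherwise $\rho\ge2$. Put $x=\ell/L$, which is less than 1 by (14). Since $L\le2\sqrt\varepsilon$,

$$\varepsilon-D^2\le2\sqrt\varepsilon(L-\ell)\le4\varepsilon(1-x).$$

Using (14) and $x^{d/2}(1-x)\le2/d$, we conclude that

$$n\ge\frac{c_1Q(L)}{8\varepsilon d\,x^{d/2}(1-x)}\ge\frac{c_1Q(L)}{16\varepsilon}.$$

*Upper bound.* Let $f=f_*$, and let $K$ be uniform on $B_r$. From (9),

$$\mathrm E|T|^2=\frac{dj^2}{d+2},\qquad\mathrm E|T|^4=\frac{dj^4}{d+2}.$$

Thus $Y=r^2|T|^2/(2d+4)$ has mean $\ell=r^2dj^2/(2(d+2)^2)$ and variance $2\ell^2/d$. The function $p(y)=(1-e^{-y})^2$ has $p''\le2$. By (12), the integrated squared bias divided by $R$ is at most $p(\ell)+C_1\ell^2/d$.

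We have $p(L)=\varepsilon$, and for $\ell\le L$,

$$p(L)-p(\ell)\ge e^{-2L}(L^2-\ell^2)\ge(L^2-\ell^2)/12.$$

Choose $r$ so that $L^2=\ell^2(1+12(C_1+1)/d)$. The relative squared bias is then at most $\varepsilon-\ell^2/d\le\varepsilon-c\varepsilon/d$. The relative variance is at most

$$\frac{R(K)}{nR}=\frac2{n(d+2)r^d}\le\frac{2Q(\ell)}{nd}\le\frac{CQ(L)}{nd}.$$

So $n\ge CQ(L)/\varepsilon$ suffices. Rounding up is harmless, because $Q(L)/\varepsilon$ is bounded away from zero. ∎

By (8), $Q(L)$ equals $(d/(8L))^{d/2}\exp(a_0(2d)^{1/3})$ up to an absolute factor.

## 4. Examples

Take $d=100$ and $n=10^6$. Then $\xi<-2.88$, and (3) gives $\mathrm{MISE}(f_n)>0.998\,R(f)$. Whatever the square integrable density, no nonrandom kernel and bandwidth matrix improve on the zero estimator by as much as $0.2\%$.

For comparison, let $f$ be a product of $d$ copies of a square integrable univariate density with characteristic function $\varphi_0$. The coordinates of $T$ are then independent. By the law of large numbers, $-d^{-1}\log W$ tends in probability to

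$$m=-\int|\varphi_0|^2\log|\varphi_0|^2dt\Big/\int|\varphi_0|^2dt.$$

By (5), the relative MISE of the best kernel tends to 1 if $\limsup n^{1/d}<e^m$, and to 0 if $\liminf n^{1/d}>e^m$. The table gives $e^m$ for five marginals; $\gamma$ is Euler's constant.

| Marginal | $\lvert\varphi_0(t)\rvert^2$ | $e^m$ |
|---|---|---|
| Normal | $e^{-t^2}$ | $\sqrt e\approx1.649$ |
| Laplace | $(1+t^2)^{-2}$ | $16/e^2\approx2.165$ |
| Uniform | $t^{-2}\sin^2t$ | $e^{2-2\gamma}\approx2.329$ |
| Cauchy | $e^{-2\lvert t\rvert}$ | $e\approx2.718$ |
| Exponential | $(1+t^2)^{-1}$ | $4$ |

Since $2\log(e/2)\approx0.614$, the easiest density in dimension $d$ needs, to exponential order, as many observations as the normal density in dimension about $0.614\,d$.

## 5. Conclusions

In relative MISE, the curse of dimensionality for kernel estimators holds at every square integrable density. Smoothness, independence and proximity to a lower dimensional set cannot bring the required sample size below $(e/2)^{d-o(d)}$, and neither can kernels of high order. The constant $e/2$ is exact. For symmetric kernels and relative errors below $1/2$, better bandwidth selection cannot help either.

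The results concern squared error and one kernel common to all observations. They do not cover other losses, location dependent bandwidths or parametric methods. The exact profile inside the window has been proved only for elliptically symmetric densities. We expect $1-\lambda(\xi_0)$ to be the limit over all densities, but have not proved this.
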